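# Interpolation horizons for growing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The history of a growing tree between two snapshots can be filled in without a model, by giving equal weight to every possible order of arrival. We ask how far apart the snapshots can be before this interpolation departs from the true posterior. For local attachment rules obeying two regularity conditions, we prove that there are only three answers. Starting from $n$ nodes, the interpolation is accurate for about $n^{1/2}$ arrivals, for about $n^{2/3}$ arrivals, or forever, and the last case occurs only for affine preferential attachment. Redirection belongs to the first class. Sublinear kernels belong to the second, and for them we compute the crossover exactly.

---

Growing networks are rarely watched continuously. A typical record is a series of snapshots, and whatever happened between them has to be inferred [1]. For trees, Cantwell, St-Onge, and Young [2] gave an algorithm that samples uniformly from the histories bridging two snapshots. They describe the uniform weights as model-agnostic, note that they are exact for preferential attachment, and reweight the samples for other models.

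One may wonder how agnostic these weights really are. When the snapshots are close the growth mechanism should hardly matter, and when they are far apart it should. Where does the change occur, and for which mechanisms does it never occur?

Earlier work bearing on this question is of three kinds. First are exact results. The posterior is uniform when attachment is an affine function of degree [3, 4], and Crane and Xu proved the converse among rules that depend on degree alone [5]. Second are Monte Carlo methods for non-uniform posteriors [3, 6]. Third are error bounds for estimated arrival times [7, 8], in models whose posterior is already uniform. To our knowledge, none of this work determines the distance between the uniform weights and the true posterior. Nor does the known converse cover rules, such as redirection, that look beyond the degree. We address both problems.

We consider rules that assign a weight $w(v,T)>0$ to each node $v$ of each tree $T$. Write $W(T)$ for the total weight, $k_v$ for the degree of $v$, and $T+v$ for the tree with a new leaf attached to $v$. Growth starts from a single edge $G_2$, and $G_{t+1}=G_t+v$ with probability $w(v,G_t)/W(G_t)$. A rule is *regular* if there are positive constants $R,C,c_1,c_2,\dots$ such that:

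* **(R1)** $w(v,T)$ depends only on the shape of the ball of radius $R$ rooted at $v$.
* **(R2)** $\sum_x|w(x,T+u)-w(x,T)|\le C$ for all $T$ and $u$, where an absent node has weight zero.
* **(R3)** A node of degree $k$ has weight at least $c_k$.

The kernels $w=k_v^\gamma$ with $\gamma\le1$ [9] are regular. So is the undirected redirection model of Refs. [2, 10], for which $w=1-r+r\sum_{u\sim v}1/k_u$ with $0<r<1$.

A *branch* is the part of a tree on one side of an edge, rooted at its end of that edge. After enlarging $C$ to cover the initial edge, the weight $W_A$ of a branch $A$ and the total weight satisfy

$$W_A\le C|A|,\qquad c|T|\le W(T)\le C|T|, \tag{1}$$

with $c=\min(c_1,c_2)/2$. The upper bounds follow from (R2) by adding nodes one at a time. The lower bound holds because at least half the nodes have degree one or two.

Now suppose we observe $G_n$ and $G_{n+m}$, with node names assigned at random so that they carry no temporal information. A *bridge* $H$ is an ordering of the $m$ new nodes in which each follows its parent. Let $T_s$ be the tree after $s$ arrivals and $u_s$ the parent of the next one. The posterior over bridges is

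$$P(H)\propto\prod_{s=0}^{m-1}\frac{w(u_s,T_s)}{W(T_s)}. \tag{2}$$

We compare it with the uniform distribution $U$ through the total variation distance, averaged over the snapshots:

$$\varepsilon(n,m)=\mathbb E\,\tfrac12\sum_H|P(H)-U(H)|.$$

A rule has *horizon* $m^*(n)$ if, as $n\to\infty$, we have $\varepsilon\to0$ whenever $m/m^*\to0$ and $\varepsilon\to1$ whenever $m/m^*\to\infty$.

Two identities decide the horizon. We say that an identity holds *on long trees* if, for some $D$, it holds on all trees of diameter at least $D$. A rule is *commuting* if, on long trees,

$$w(u,T)\,w(v,T+u)=w(v,T)\,w(u,T+v)\quad\text{for all }u,v. \tag{3}$$

It is *steady* if there is a constant $\lambda$ such that, on long trees,

$$W(T+u)-W(T)=\lambda\quad\text{for all }u. \tag{4}$$

It is *affine* if $w(v,T)=a+bk_v$ on long trees, for constants $a$ and $b$.

Our main result is that **every regular rule falls in exactly one of three classes.**

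1. If the rule is not commuting, its horizon is $n^{1/2}$.
2. If it is commuting but not affine, its horizon is $n^{2/3}$.
3. If it is affine, it has no horizon: $\sup_m\varepsilon(n,m)\to0$.

Moreover, a regular rule makes all complete histories of every tree equally likely only if its attachment probabilities are exactly those of affine preferential attachment. We give the main arguments here and complete them in the Supplemental Material.

Let us start with short gaps. Compare the true process with a frozen one, in which all $m$ arrivals choose parents in $G_n$ independently, using the weights at time $n$. By (R2) and Eq. (1), the two attachment distributions are within total variation distance $Cs/(cn)$ after $s$ steps. The two processes are therefore within distance $Cm^2/(2cn)$.

Resampling the bridge uniformly leaves the law of the frozen process unchanged, and it cannot increase distances. The triangle inequality then gives, for every regular rule,

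$$\varepsilon(n,m)\le \frac{Cm^2}{cn}. \tag{5}$$

Commuting rules do better. Any two bridges are connected by swaps of consecutive arrivals, neither of which is the parent of the other. Once $G_n$ is long, which eventually happens with probability one, Eq. (3) shows that such swaps preserve the numerator of Eq. (2). Hence

$$\frac{P(H)}{U(H)}=\frac{e^{-Y(H)}}{\langle e^{-Y}\rangle},\qquad Y=\sum_{s=0}^{m-1}\log W(T_s), \tag{6}$$

where angle brackets denote averages over $U$. For an affine rule $Y$ is constant, which settles class 3. In general, a coupling of the sampler of Ref. [2] shows that $Y$ is concentrated. For *every* pair of snapshots with $G_n$ long, we obtain

$$\big\langle (P/U)^2\big\rangle\le\exp\!\left(\frac{2C^2m^3}{c^2n^2}\right). \tag{7}$$

By the Cauchy–Schwarz inequality, $\varepsilon\to0$ when $m\ll n^{2/3}$.

Both exponents are sharp. If Eq. (3) fails, about $m^2/n$ pairs of arrivals land close enough together to have a preferred order. If Eq. (4) fails, arrivals that add little weight tend to come early, and about $m$ pairs each acquire a bias of order $m/n$. In the Supplemental Material we prove that these effects force $\varepsilon\to1$ when $m^2/n\to\infty$ and when $m^3/n^2\to\infty$, respectively.

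This leaves the possibility of a fourth class, made of rules that satisfy both identities but are not affine. We now prove that there are none.

The first step is to show that such a rule cannot transmit influence along a path. The argument is modeled on reflection positivity in statistical mechanics [11]. Define a *comb* to be a two-way infinite path with a finite rooted tree $B_i$ growing from its $i$th node, all but finitely many of these trees being single nodes. By (R1), weights are well defined on combs. Equations (3) and (4) hold there too, with the left side of Eq. (4) read as a finite sum of changes. Put

$$\kappa(u,v;T)=\frac{w(v,T+u)}{w(v,T)}=\frac{w(u,T+v)}{w(u,T)},$$

where the second equality is Eq. (3).

Let $\rho$ be the largest $|i-j|$ for which $\kappa(u,v;T)\ne1$ for some comb $T$ and some $u\in B_i$, $v\in B_j$, with $\rho=0$ if there is no such pair. By (R1), $\rho\le R$. Any $B_j$ can be stripped to its root and regrown leaf by leaf, so the weights in $B_i$ do not depend on $B_j$ when $|i-j|>\rho$.

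Suppose that $\rho\ge1$, and take a comb with $v\in B_0$, $u\in B_\rho$ and $\kappa(u,v;T)\neq1$. This ratio can be written using only weights of $u$, so it does not depend on $B_j$ for $j<0$. We may therefore replace each $B_{-j}$, for $j>0$, by a copy of $B_j$. The comb now has a reflection symmetry fixing every node of $B_0$. Let $u'$ be the mirror image of $u$. Applying Eq. (4) to $T+u'$ and to $T$, and subtracting, gives

$$\sum_x\big[w(x,T+u+u')-w(x,T+u)-w(x,T+u')+w(x,T)\big]=0.$$

Nodes to the right of $B_0$, including the new leaf at $u$, are unaffected by the attachment at $u'$, so their terms vanish. Likewise the terms to the left vanish. For $x\in B_0$ we have $\kappa(u,x;T+u')=\kappa(u,x;T)$, because the weight of $u$ does not depend on $B_{-\rho}$. We also have $\kappa(u',x;T)=\kappa(u,x;T)$ by symmetry. The equation becomes

$$\sum_{x\in B_0}w(x,T)\,\big[\kappa(u,x;T)-1\big]^2=0. \tag{8}$$

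The term $x=v$ is positive, a contradiction. Thus $\rho=0$.

Next, we return to finite trees. Let Eqs. (3) and (4) hold for diameter at least $D$, and set $h=\max(2R+1,D)$. An edge splits a tree into branches $A$ and $A'$, and we define the *surplus* of $A$ to be

$$\beta(A)=W_A-\lambda|A|.$$

Suppose that both branches have height at least $h$, and choose a path through the edge that continues for $h$ steps on each side. If an attachment on one side alters the ball of a node $v$ on the other, then $v$ is within distance $R$ of the edge. Extending both ends of the path to infinity therefore leaves that ball intact. The extended tree is a comb, and $\rho=0$, so the weight of $v$ does not change.

An attachment in $A'$ thus leaves $W_A$ fixed, while an attachment in $A$ raises it by $\lambda$. Neither changes the surplus. Since the whole tree can be grown from the chosen path, $\beta(A)$ equals a constant $\beta_0$, its value on that path.

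We now drop the assumption on the height of $A$, keeping the one on $A'$. Summing Eq. (3) over $u\in A$ and $v\in A'$ gives

$$\sum_{u\in A}w(u,T)\,W_{A'}(T+u)=\sum_{v\in A'}w(v,T)\,W_A(T+v).$$

Let $\nabla_x\beta$ be the change in the surplus of $A$ caused by an attachment at $x$. Then $W_A(T+v)=W_A(T)+\nabla_v\beta$, and Eq. (4) gives $W_{A'}(T+u)=W_{A'}(T)-\nabla_u\beta$. Substituting,

$$\sum_x w(x,T)\,\nabla_x\beta=0. \tag{9}$$

So, if we let the tree keep growing, the surplus is a martingale.

Stop at the first time $\tau$ at which the branch has height at least $h$, when its surplus is $\beta_0$. In the Supplemental Material we use (R3) to show that $\tau$ is finite and that the final size $|A_\tau|$ has finite mean. The stopped martingale is bounded in absolute value by $(C+|\lambda|)|A_\tau|$. Dominated convergence then gives $\beta(A)=\beta_0$ for the original branch.

Finally, take any node $v$ in a tree of diameter at least $2h+2$. Cut the first edge leading from $v$ toward a farthest node, and let $A$ be the branch containing $v$. The result just proved applies to $A$ and to each of the $k_v-1$ branches hanging from $v$ within $A$. Subtracting their weights leaves

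$$w(v,T)=\lambda+(2-k_v)\beta_0. \tag{10}$$

This completes the proof that a regular, commuting and steady rule is affine.

Condition (R3) cannot be dropped from this argument. Fix $0<q<1$ and define positive numbers $\psi_\ell$ by $\sum_\ell\psi_\ell z^\ell/\ell!=e^{qz}(1-z)^{q-1}$. They satisfy $\psi_0=\psi_1=1$ and

$$\psi_{\ell+1}+q\ell\psi_{\ell-1}=(\ell+1)\psi_\ell .$$

In a tree with at least three nodes, give a non-leaf with $\ell$ adjacent leaves the weight $\psi_{\ell+1}/\psi_\ell$, and give each of those leaves the weight $s_\ell=q\psi_{\ell-1}/\psi_\ell$. These weights add up to $\ell+1$, so $W(T)=|T|$. Each weight also equals $\Phi(T+v)/\Phi(T)$, where $\Phi$ is the product of $q\psi_\ell$ over non-leaves. All histories of a tree therefore have the same probability.

This rule is local, and it is not affine, since $s_1=q$ and $s_2=q/(2-q)$. The recursion $s_{\ell+1}=q/[1+\ell(1-s_\ell)]$ shows that $s_\ell\le q$ and hence that $\ell s_\ell$ is bounded. So (R2) holds and only (R3) fails. The rule is a form of redirection: choose a node uniformly and, if it is a leaf, move to its neighbor with probability $1-s_\ell$. Other leaf-based redirection rules are studied in Ref. [12], and random partitions with a similar excess of singletons in Ref. [13].

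The classification applies directly to the models of Ref. [2] (see Table I). For ordinary redirection, let $u$ be the end of a long path and $v$ its neighbor. Equation (3) reduces to $(1-r/2)/2=(1+r/2)/6$, which is false for $0<r<1$. The horizon is therefore $n^{1/2}$.

Degree kernels always commute, so $f(k)=k^\gamma$ has horizon $n^{2/3}$ for $\gamma<1$, $\gamma\ne0$. Here we can compute the whole crossover. Let $\nu_k=\prod_{j=1}^k f(j)/[\mu+f(j)]$, with $\mu>0$ chosen so that $\sum_{k\ge1}\nu_k=1$. Let $\sigma$ be the standard deviation of $[f(k+1)-f(k)]/\mu$ under $\nu$. If $m/n^{2/3}\to y\in(0,\infty)$, then

$$\varepsilon(n,m)\to\operatorname{erf}\!\left(\frac{\sigma y^{3/2}}{\sqrt{96}}\right),\qquad \big\langle(P/U)^2\big\rangle^{-1}\to e^{-\sigma^2y^3/12}, \tag{11}$$

the second limit holding in probability. The second quantity is the effective sample size per sample when uniform bridges are reweighted. The constant $\sigma$ can be small. For $\gamma=1/2$ it is about $0.065$, and the limiting error reaches one half only at $y\approx17$.

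Superlinear kernels violate (R2), but the same methods apply to them and give a continuously varying exponent.

**TABLE I.** Horizons for uniform interpolation from a snapshot with $n$ nodes.

| Rule | Horizon |
|---|---|
| Redirection, $0<r<1$ | $n^{1/2}$ |
| Kernel $k^\gamma$, $\gamma<1$, $\gamma\neq0$ | $n^{2/3}$ |
| Kernel $k^\gamma$, $1<\gamma<2$ | $n^{(1+\gamma)/3}$ |
| Kernel $k^\gamma$, $\gamma=0$, $\gamma=1$ or $\gamma>2$ | none |

To conclude, uniform interpolation is asymptotically exact for every regular rule over gaps much shorter than $n^{1/2}$, and two local identities determine how much longer it remains so. Past the horizon the order of arrivals can be told apart from a uniform one, although individual statistics may still be interpolated well. We leave open the classification of local rules with uniform posterior when (R3) fails.

---

# Supplemental Material

## CONCENTRATION OF UNIFORM BRIDGES

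Fix any two snapshots. Two intermediate trees of equal size *differ by an exchange* if each has exactly one node that the other lacks. Let $Z=\sum_s g_s(T_s)$, where an exchange alters $g_s$ by at most $\ell_s$, and put $L=\sum_s\ell_s$. We claim that, for all real $z$,

$$\big\langle e^{z(Z-\langle Z\rangle)}\big\rangle\le e^{z^2mL^2/8}. \tag{S1}$$

In particular, $\operatorname{Var}Z\le mL^2/4$.

The sampler of Ref. [2] adds a boundary node with probability proportional to the size of its subtree. Equivalently, it picks an absent node $x$ uniformly and adds the first absent node on the path from the current tree to $x$.

Run two copies from $S\cup\{a\}$ and $S\cup\{a'\}$. Pair the choice $x=a'$ in the first with $x=a$ in the second, which makes the trees equal. Otherwise use the same $x$ in both. If $x$ descends from $a$, the first copy adds a child of $a$ and the second adds $a$, so the trees again differ by an exchange. The case in which $x$ descends from $a'$ is symmetric. In the remaining case both copies add the same node.

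The copies thus differ by at most one exchange at all later times. Given the past, each increment of the martingale $\langle Z\mid T_0,\dots,T_j\rangle$ therefore lies in an interval of length $L$. Hoeffding's lemma, applied $m$ times as in the method of bounded differences [14], proves Eq. (S1).

For $Z=Y$, condition (R2) and Eq. (1) give $L\le2Cm/(cn)$. Jensen's inequality gives $\langle(P/U)^2\rangle\le\langle e^{-2(Y-\langle Y\rangle)}\rangle$, and Eq. (7) follows.

We will also need a refinement. Suppose that $m'$ of the new nodes are marked, that the unmarked ones are leaves of $G_{n+m}$ attached to $G_n$, and that each $g_s$ depends only on which marked nodes are present. Then

$$\big\langle e^{z(Z-\langle Z\rangle)}\big\rangle\le e^{z^2m'L^2/4}. \tag{S2}$$

To see this, note that a uniform bridge consists of three independent uniform choices: the set of times occupied by marked nodes, a bridge for the marked nodes, and an order for the unmarked nodes. The last does not affect $Z$. Given the times, Eq. (S1) applies with $m'$ in place of $m$. Moving one of the times changes every $T_s$ by at most an exchange, so it changes the conditional mean of $Z$ by at most $L$. Revealing the $m'$ times one by one, as a sample without replacement, contributes a second factor $e^{z^2m'L^2/8}$.

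## FAILURE BEYOND THE HORIZON

### Every branch is common

A *copy* of a rooted tree $F$ is a branch isomorphic to $F$. Distinct copies in $G_t$ are disjoint when $t>2|F|$. Let $N_F(t)$ be their number. For a regular rule, we claim that there is a constant $a_F>0$ such that

$$\liminf_{t\to\infty} N_F(t)/t\ge a_F\quad\text{almost surely}. \tag{S3}$$

In particular, $G_t$ is eventually long.

We use induction on $|F|$. If $F$ is a single node, every arrival creates a copy. Otherwise write $F=F'+x$. By the induction hypothesis, (R3) and Eq. (1), each arrival after some random time $t_0$ turns a copy of $F'$ into a copy of $F$ with probability at least a constant $\alpha>0$. In either case, it destroys a copy with probability at most $C|F|N_F(t)/(ct)$.

For small enough $a_F$, the drift of $N_F$ is therefore at least $a_F$ whenever $t\geq t_0$ and $N_F(t)<a_Ft$. The increments are bounded, so the martingale part of $N_F$ is almost surely $o(t)$, uniformly up to time $t$. Sum the increments from the last time $s\in[t_0,t]$ at which $N_F(s)\ge a_Fs$, or from $t_0$ if there is none. This gives $N_F(t)\ge a_Ft-o(t)$, as claimed.

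Below, we fix the copies of $F$ in $G_n$, together with their isomorphisms to $F$, and follow these branches through a gap $m=o(n)$. A copy that has received $j$ arrivals receives the next with probability at most $C(|F|+j)/(cn)$. Hence, for fixed $j$,

$$\mathbb E\,\#\{\text{copies receiving at least } j\text{ arrivals}\}=O(m^j/n^{j-1}). \tag{S4}$$

### A test for the uniform distribution

We compare bridges by interchanging the arrival times of leaves, a device used for a different question in Ref. [15].

Suppose that the bridges between each pair of snapshots are partitioned into cubes $\{0,1\}^M$, where $M$ may vary from cube to cube. Suppose also that changing any coordinate from 0 to 1 multiplies $P$ by at least $e^\eta$, where $\eta\in(0,1]$ depends only on $n$ and $m$. We claim that if $M\eta^2\to\infty$ in probability for the true bridge, then $\varepsilon(n,\tilde m)\to1$ uniformly over $\tilde m\ge m$.

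Within a cube, the number of ones is binomial with parameters $(M,1/2)$ under $U$. Under $P$, each coordinate equals 1 with conditional probability at least $e^\eta/(1+e^\eta)\ge1/2+\eta/5$. The number of ones thus stochastically dominates the corresponding binomial.

Choose a deterministic $M_0$ with $M_0\eta^2\to\infty$ and $\Pr(M\ge M_0)\to1$. Say that a bridge passes the test if $M\ge M_0$ and it has at least $M(1/2+\eta/10)$ ones. By Chebyshev's inequality, the true bridge passes with probability tending to one. A uniform bridge passes with probability at most $25/(M_0\eta^2)$, whatever the snapshots.

For a longer gap, apply the test to the first $m$ steps. Under $U$ these form a uniform bridge conditional on $T_m$, so the same bounds hold. This proves the claim. It also lets us assume from now on that $m$ is even and $m=o(n)$.

### Rules that do not commute

Let $m^2/n\to\infty$. Take a tree of large diameter with nodes $u,v$ for which the left side of Eq. (3) exceeds the right. These nodes are within distance $R$ of each other. Root the tree at a node more than $2R+1$ steps from both, and call the result $F$. In a copy of $F$, attachments at $u$ and $v$ have the same weights and effects as in the original tree. They neither affect the weights outside the copy nor feel attachments made there.

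Call a copy *active* if it receives exactly two arrivals, one at $u$ and one at $v$. Interchanging these two arrivals, independently in each of the $M$ active copies, partitions the bridges into cubes. Putting the arrival at $u$ first multiplies the numerator of Eq. (2) by a constant greater than one. It changes each $W(T_s)$ by at most $2C$, and hence the denominator by a factor $e^{O(m/n)}$. So we can take $\eta$ to be constant.

It remains to show that $M\to\infty$. The following statements hold with probability tending to one.

By Eq. (S3), every arrival has probability $\Omega(1)$ of attaching to node $u$ of an untouched copy. Comparison with a binomial shows that this happens $\Omega(m)$ times in the first half of the gap. By Eq. (S4), only $o(m)$ copies are hit twice during the gap. Throughout the second half there are thus $\Omega(m)$ copies whose only arrival so far is at $u$.

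Each arrival in the second half attaches to node $v$ of such a copy with probability $\Omega(m/n)$, so this happens $\Omega(m^2/n)$ times. By Eq. (S4), only $o(m^2/n)$ copies receive a third arrival. Therefore $M=\Omega(m^2/n)$ and $\varepsilon\to1$. Together with Eq. (5), this establishes class 1.

### Rules that are not steady

Let $m^3/n^2\to\infty$, and let the rule be commuting but not affine. By the argument leading to Eq. (10), it is not steady. We can therefore find two trees of large diameter, with nodes $u$ and $v$ respectively, at which attachment changes $W$ by amounts $\delta_u<\delta_v$. Root each tree more than $2R+1$ steps from its chosen node, and join both roots to a new root to form $F$.

Call an arrival *solitary* if it attaches to node $u$ or $v$ of a copy that receives no other arrival. Call a time $s\le m/2$ *active* if the arrivals at times $s$ and $s+m/2$ are both solitary, one at a node $u$ and the other at a node $v$. Interchanging such a pair preserves the set of active times, so these interchanges partition the bridges into cubes.

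Putting the arrival at $u$ first leaves the numerator of Eq. (2) unchanged. It lowers $W(T_j)$ by exactly $\delta_v-\delta_u$ for the $m/2$ times $s\le j<s+m/2$, and changes no other factor. Since $W(T_j)\le2Cn$, we can take $\eta$ of order $m/n$.

By Eq. (S3), each arrival has conditional probability $\Omega(1)$ of attaching to node $u$ of an untouched copy, and likewise for $v$. With probability tending to one, there are thus $\Omega(m)$ times $s$ such that the first event occurs at $s$ and the second at $s+m/2$. By Eq. (S4), only $o(m)$ of these arrivals fail to be solitary. Hence $M\eta^2=\Omega(m^3/n^2)$ and $\varepsilon\to1$. Together with Eq. (7), this establishes class 2.

## COMPLETING THE CHARACTERIZATION OF AFFINE RULES

### The stopped branch has finite mean size

Let $A_t$ be the growing branch in the argument following Eq. (9), and suppose its initial height is less than $h$. In a tree with $t$ nodes, a deepest leaf of the branch is chosen with probability at least $c_1/(Ct)$. These probabilities have a divergent sum, so $\tau$ is almost surely finite.

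Set $\theta=1+4C/c_1$ and $k=|A_t|$, and define

$$\Psi=\sum_{\text{leaves }x\in A_t}\theta^{\operatorname{depth}(x)}.$$

Every node lies on a path from the root of the branch to a leaf, and $\theta^d\ge d+1$. Hence $k\le\Psi\le\theta^hk$ up to time $\tau$.

Before time $\tau$, condition on the next arrival landing in the branch. It increases $\Psi$ by an amount $I\in[0,\theta^h]$. By Eq. (1), it lands on any given leaf with probability at least $c_1/(Ck)$, so

$$\mathbb E I\ge\frac{(\theta-1)c_1\Psi}{Ck}=\frac{4\Psi}{k}.$$

If $k\ge\theta^h$ then $I\le\Psi$, and so $1/(\Psi+I)\le1/\Psi-I/(2\Psi^2)$. It follows that

$$\mathbb E\,\frac{(k+1)^2}{\Psi+I}\le\frac{(k+1)^2(1-2/k)}{\Psi}\le\frac{k^2}{\Psi}.$$

Arrivals outside the branch change neither $k$ nor $\Psi$.

Let $k_0=\max(|A|,\lceil\theta^h\rceil)$. If the branch has not reached size $k_0$ before time $\tau$, then $|A_\tau|\le k_0$. Otherwise, from the moment it does, $k^2/\Psi$ stopped at $\tau$ is a nonnegative supermartingale. It starts at or below $k_0$ and ends at or above $|A_\tau|/\theta^h$. Fatou's lemma gives $\mathbb E|A_\tau|\le\theta^hk_0$.

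### Exactly uniform posteriors

Suppose that a regular rule gives all complete histories of each tree $T$ the same probability $\pi(T)$, meaning the product of the attachment probabilities along the history. Then $\varepsilon\equiv0$, so the classification gives $w=a+bk_v$ on long trees. Every degree occurs in a long tree, so $a+bk>0$ for all $k\ge1$. Let $\pi'(T)$ be the corresponding probability for the rule that uses $a+bk_v$ on all trees.

The attachment probabilities of the two rules are $\pi(T+v)/\pi(T)$ and $\pi'(T+v)/\pi'(T)$. Adding a leaf to a long tree therefore preserves $\pi/\pi'$. Any two long trees are contained in a third, so this ratio is constant on long trees.

From any $T$, both processes reach a long tree almost surely, because every leaf eventually receives an attachment. Thus $\pi(T)=\sum\pi(T^*)$, where the sum runs over attachment sequences from $T$ stopped at their first long tree $T^*$. The same holds for $\pi'$. The ratio is therefore constant on all trees, and the two rules have identical attachment probabilities.

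## POWER-LAW KERNELS

In continuous time, with a node of degree $k$ producing children at rate $f(k)=k^\gamma$, our process consists of two independent rooted trees joined by the initial edge. We use two published results about these rooted trees. Equation (6) holds for every $\gamma$ and all snapshots.

### The crossover for $\gamma<1$

Rudas, Tóth, and Valkó [16] proved that the fraction of nodes of degree $k$ tends almost surely to $\mu\nu_k/f(k)$. Their hypothesis is that $\sum_k\prod_{j\le k}f(j)/[z+f(j)]$ is finite and greater than one for some $z>0$, which holds for $\gamma<1$.

Nodes of degree above $J$ carry total weight at most $2tJ^{\gamma-1}$ in $G_t$. It follows that $W(G_t)/t\to\mu$, and that the probability of attaching to a node of degree $k$ tends to $\nu_k$. By the martingale law of large numbers, the empirical distribution of the degrees chosen during the gap tends to $\nu$ in probability.

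Call an arrival *simple* if it is a leaf of $G_{n+m}$ and is the only arrival attached to some node of $G_n$. At most $2m$ nodes arrive or receive an attachment during the gap. By the same tail bound, their total weight is $o(n)$, so the expected number of further attachments to them is $o(m)$. Each such attachment accounts for at most two arrivals that are not simple. The number $m'$ of these is therefore $o(m)$ in probability.

We may now fix a sequence of snapshots with these limiting properties and work under $U$. Put $W_s=W(T_s)$ and $\xi_s=W_s-W_{s-1}$, so that $|\xi_s|\le2$. Write

$$Y=m\log W_0+\frac{1}{W_0}\sum_{s=1}^m(m-s)\xi_s+Y',\qquad Y'=\sum_{s<m}\left[\log\frac{W_s}{W_0}-\frac{W_s-W_0}{W_0}\right].$$

An exchange alters each term of $Y'$ by $O(m/n^2)$. Equation (S1) then gives $\operatorname{Var}Y'=O(m^5/n^4)\to0$.

A simple arrival at a node of degree $k$ has the same increment, $f(1)+f(k+1)-f(k)$, in every bridge. Let $\bar\xi$ be the mean of these increments. Up to an additive constant, $\sum_s(m-s)\xi_s=X_1+X_2$, where $X_1$ and $X_2$ are the sums of $(m-s)(\xi_s-\bar\xi)$ over the simple and the other arrivals, respectively.

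Let $S_s$ be $T_s$ with its simple arrivals removed. Then

$$X_2=\sum_{s<m}\big[W(S_s)-W_0-\bar\xi\,(|S_s|-n)\big],$$

so Eq. (S2) gives $\operatorname{Var}X_2=O(m'm^2)=o(m^3)$.

Given the times that they occupy, the simple arrivals are in uniformly random order. Hoeffding's combinatorial central limit theorem [17] concerns sums $\sum_{i\le N} a_ib_{\phi(i)}$ over a uniform permutation $\phi$. If both sets of scores are bounded and their empirical variances are bounded away from zero, the sum is asymptotically normal, with variance asymptotic to $N$ times the product of those variances.

Here the scores $(m-s)/m$ have limiting variance $1/12$, and the increments have limiting variance $\mu^2\sigma^2>0$. So $X_1$ is asymptotically normal, with mean zero and variance $\mu^2\sigma^2m^3/12$.

Since $W_0\sim\mu n$, we conclude that $Y-\langle Y\rangle$ converges to a centered normal variable with variance $\omega^2=\sigma^2y^3/12$. All its exponential moments remain bounded, by Eq. (S1). Hence $P/U$ converges in distribution, with all moments, to $e^{\omega\mathcal N-\omega^2/2}$, where $\mathcal N$ is standard normal. The limit has second moment $e^{\omega^2}$, and

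$$\tfrac12\,\mathbb E\big|e^{\omega\mathcal N-\omega^2/2}-1\big|=\operatorname{erf}(\omega/\sqrt8).$$

This proves Eq. (11).

### Superlinear kernels

For $\gamma>1$, Oliveira and Spencer [18] proved that the limiting rooted tree almost surely has exactly one node of infinite degree, whose removal leaves components of bounded size. The bound is random. In our process the two rooted trees explode at different times almost surely, because these times are independent and have densities. The later tree is still finite when the first explodes, so the same conclusion holds.

The hub of $G_t$ thus has degree $\Omega(t)$, and all other degrees are bounded. An arrival misses the hub with probability $O(t^{1-\gamma})$, so the hub in fact has degree $(1-o(1))t$. By stopping the process on an event of arbitrarily small probability, we may treat the implied constants as deterministic.

If $\gamma>2$, the conditional Borel–Cantelli lemma shows that only finitely many arrivals miss the hub. With probability tending to one, all nodes arriving after time $n$ are interchangeable leaves. Hence $\sup_m\varepsilon(n,m)\to0$.

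Now let $1<\gamma<2$ and $m=o(n)$. Call an arrival *plain* if it attaches to the hub and is a leaf of $G_{n+m}$. The number $m'$ of other arrivals is at most twice the number that miss the hub, so it is $O(mn^{1-\gamma})$ in probability.

For each $s$, the weight $W(T_s)$ depends only on which non-plain arrivals are present. An exchange alters its logarithm by $O(1/n)$. Equation (S2) therefore gives, in probability,

$$\log\big\langle(P/U)^2\big\rangle=O(m'm^2/n^2)=O(m^3/n^{1+\gamma}).$$

Thus $\varepsilon\to0$ when $m\ll n^{(1+\gamma)/3}$.

Conversely, let $m\gg n^{(1+\gamma)/3}$. Call a time $s\le m/2$ active if, of the arrivals at $s$ and $s+m/2$, one is plain and the other is a simple arrival at a leaf of $G_n$. Interchanging these pairs again gives cubes. Putting the plain arrival second lowers $m/2$ of the weights $W(T_j)$ by $\Omega(n^{\gamma-1})$, while $W(T_j)=O(n^\gamma)$. So we can take $\eta$ of order $m/n$. On the exceptional snapshots with no node of degree above $2n/3$, we set $M=0$.

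The tree $G_n$ has $\Omega(n)$ leaves, so each arrival attaches to an untouched one with probability $\Omega(n^{1-\gamma})$. Since $mn^{1-\gamma}\to\infty$, this happens at $\Omega(mn^{1-\gamma})$ times $s$ in the first half of the gap, with probability tending to one.

Such a time can fail to be active in two ways. Either the arrival at $s+m/2$ misses the hub, or one of the two arrivals or the chosen leaf receives a further attachment. The conditional probability of failure is $O(n^{1-\gamma}+m/n^\gamma)=o(1)$. By Markov's inequality, $M=\Omega(mn^{1-\gamma})$ with probability tending to one. Therefore $M\eta^2=\Omega(m^3/n^{1+\gamma})\to\infty$, and the test gives $\varepsilon\to1$ for this gap and all longer ones. This completes the proof of Table I.

---

[1] T. Reeves, A. Damle, and A. R. Benson, Network interpolation, SIAM J. Math. Data Sci. **2**, 505 (2020).

[2] G. T. Cantwell, G. St-Onge, and J.-G. Young, Inference for growing trees, arXiv:1910.04788.

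[3] J.-G. Young, G. St-Onge, E. Laurence, C. Murphy, L. Hébert-Dufresne, and P. Desrosiers, Phase transition in the recoverability of network history, Phys. Rev. X **9**, 041056 (2019).

[4] G. Timár, R. A. da Costa, S. N. Dorogovtsev, and J. F. F. Mendes, Choosing among alternative histories of a tree, arXiv:2003.04378.

[5] H. Crane and M. Xu, Inference on the history of a randomly growing tree, arXiv:2005.08794.

[6] B. Bloem-Reddy and P. Orbanz, Random walk models of network formation and sequential Monte Carlo methods for graphs, arXiv:1612.06404.

[7] S. Briend, C. Giraud, G. Lugosi, and D. Sulem, Estimating the history of a random recursive tree, arXiv:2403.09755.

[8] J. Bäumler, S. Briend, and J. Jorritsma, History estimation in random recursive trees: Pointwise approach via iterated Jordan centralities, arXiv:2606.24465.

[9] P. L. Krapivsky, S. Redner, and F. Leyvraz, Connectivity of growing random networks, Phys. Rev. Lett. **85**, 4629 (2000).

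[10] P. L. Krapivsky and S. Redner, Organization of growing random networks, Phys. Rev. E **63**, 066123 (2001).

[11] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, Phase transitions and reflection positivity I, Commun. Math. Phys. **62**, 1 (1978).

[12] H. Hartle, P. L. Krapivsky, S. Redner, and Y. Zhang, Anomalous scaling in redirection networks, arXiv:2604.01540.

[13] F. Camerlenghi, R. Corradin, and A. Ongaro, Contaminated Gibbs-type priors, Bayesian Anal. **19** (2024).

[14] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge University Press, 1989).

[15] I. Kaddouri, Z. Naulet, and É. Gassiat, On the impossibility of detecting a late change-point in the preferential attachment random graph model, arXiv:2407.18685.

[16] A. Rudas, B. Tóth, and B. Valkó, Random trees and general branching processes, Random Struct. Algorithms **31**, 186 (2007).

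[17] W. Hoeffding, A combinatorial central limit theorem, Ann. Math. Statist. **22**, 558 (1951).

[18] R. Oliveira and J. Spencer, Connectivity transitions in networks with super-linear preferential attachment, Internet Math. **2**, 121 (2005).
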